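# Distributed regression with dead-zone data and log-concave regressors: sharp bias and an exponential sample barrier

Claude

*Autonomous unpublished manuscript*

**Abstract** We study distributed linear regression in which every regressor entry of modulus below a small threshold $\theta$ is lost and replaced by zero. The $M$-dimensional regressors are assumed centered and log-concave, with covariance bounded above and below by constant multiples of the identity. We show that the distributed adaptive gradient algorithm of Wang, Lin and Hong has worst-case relative bias of exact order $\min\{\sqrt M\theta^3,\theta^{3/2}\}+\min\{1,M\theta^6\}$. The order is attained by uncorrelated regressors. Centering the data removes the second term and leaves a dimension-free bias of order at most $\theta^{3/2}$. We then prove that no estimator using at most $\exp(M\theta^3)$ observations has a smaller order of worst-case error, even with noiseless responses and identity covariance. Hence, on a fixed jointly connected network with bounded parameter and noise variance, the centered algorithm is minimax optimal up to constants for all sample sizes between a constant times $M^2\theta^{-3}$ and $\exp(M\theta^3)$.

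**Keywords** multi-agent systems, non-ignorable missing data, zero imputation, log-concave distributions, minimax estimation

## 1 Introduction

A sensor with a dead zone reports nothing when its input is small. The missing data are then non-ignorable, because an entry is lost on account of its own value. Incomplete rows cannot simply be discarded when there are many regressors. For $M$ independent Gaussian coordinates and a small threshold $\theta$, a row is complete with probability $e^{-\Theta(M\theta)}$.

Distributed estimation with entries missing completely at random was studied in [1]. Wang, Lin and Hong [2] considered the dead-zone mechanism. They replaced the lost entries by zero and combined adaptive filters with the consensus gradient method of [3, 4], obtaining the distributed adaptive gradient algorithm (DAGA). Their analysis rests on the statement that zero imputation leaves the least-squares solution unchanged. This is true for independent symmetric coordinates. Their stated assumption, however, is only a diagonal covariance, and we shall see that this does not suffice.

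Other work on imputation concerns different settings. Substituting the conditional mean for a single censored regressor is classical [5]. High-dimensional regression after imputation was analyzed in [6, 7], mainly for entries missing completely at random. For Gaussian regressors whose coordinates are erased by an adversary, error floors were obtained in [8]. To our knowledge, neither the worst-case bias nor a minimax lower bound has been determined for the fixed dead-zone rule with an unknown log-concave design.

Our question is how much error the dead zone causes when the regressors are dependent, and whether a better algorithm could remove it. The difficulty is that the lost part of the response is a sum of $M$ discontinuous functions of dependent coordinates. Such sums are understood for Gaussian vectors [9, 10]. They are also controlled for strongly log-concave laws with smooth potential, with a constant depending on the condition number [11, 12]. These results do not cover general log-concave laws, and the Poincaré inequality does not apply to discontinuous functions.

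Our contributions are as follows. Throughout, the regressors are centered and log-concave with well-conditioned covariance, and $\theta$ is below a dimension-free constant. Put

$$\delta(M)=\min\{\sqrt M\,\theta^3,\ \theta^{3/2}\}.\tag{1}$$

(i) The worst-case relative bias of DAGA has exact order $\delta(M)+\min\{1,M\theta^6\}$. A centered version has worst-case bias of exact order $\delta(M)$. For Gaussian regressors the bias is $O(\theta^3)$, so the exponent $3/2$ is a non-Gaussian, high-dimensional effect.

(ii) Over a jointly connected network, both versions converge almost surely to their biased limits. The mean-square distance to the limit after $k$ steps is $O(M^2/k)$.

(iii) For $2\le T\le e^{cM\theta}$, every estimator based on $T$ observations has worst-case error at least $c\,\delta(M/\log T)$. For $T\le e^{M\theta^3}$ this is of order $\theta^{3/2}$, which matches the centered algorithm once $T$ exceeds a network-dependent constant times $M^2\theta^{-3}$.

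The upper bounds use the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture [13] and the Barthe–Klartag inequality [14]. The lower bound uses Le Cam's two-point method [15]. Couplings of two regression models were used for a similar purpose in [8]. Our coupling moves only coordinates inside the dead zone, and the main work is to keep both laws log-concave and exactly isotropic.

Section 2 collects preliminaries, and Section 3 describes the model and the algorithm. Section 4 contains the main results. Section 5 gives the extremal examples for the bias, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Convex analysis and log-concave laws

We write $\|\cdot\|$ for Euclidean and operator norms, $P_X$ for projection onto a closed convex set $X$, and $\mathcal W$ for the quadratic Wasserstein distance. A law is *log-concave* if it has a density $e^{-V}$ with $V$ convex, possibly taking the value $+\infty$. It is *symmetric* if it is invariant under $x\mapsto-x$.

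For $K\ge1$, let $\mathcal L_M(K)$ be the set of centered log-concave laws on $\mathbf R^M$ whose covariance lies between $K^{-1}I$ and $KI$. The laws in $\mathcal L_M(1)$ are called *isotropic*. Positive constants $c,C,t_0,\theta_0$ depend only on $K$, and $c,C$ may change from line to line.

Let $A$ have law $\mu\in\mathcal L_M(K)$. For $f\in L^2(\mu)$ of mean zero, set

$$\|f\|_{-1}=\sup\Big\{\int fg\,d\mu:\ g\in L^2(\mu)\text{ locally Lipschitz},\ \int\|\nabla g\|^2d\mu\le1\Big\}.$$

We use five known facts.

**(F1)** The density $p_j$ of each $A_j$ is at most $C$ everywhere and at least $c$ on $[-2t_0,2t_0]$. Also $\mathbb E(v^{\rm T}A)^4\le C\|v\|^4$ [16].

**(F2)** For locally Lipschitz $g$, we have $\operatorname{Var}g(A)\le C\,\mathbb E\|\nabla g(A)\|^2$ [13, Theorem 1.1].

**(F3)** If $f$ is locally Lipschitz, $f,\partial_jf\in L^2(\mu)$ and $\mathbb E\,\partial_jf(A)=0$ for all $j$, then $\operatorname{Var}f(A)\le\sum_j\|\partial_jf\|_{-1}^2$ [14, Proposition 10].

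**(F4)** If $\nu=f\mu$ is a probability measure, then $\mathcal W(\nu,\mu)\le2\|f-1\|_{-1}$ [17]. By (F2), $\nu\le B\mu$ therefore implies $\mathcal W(\nu,\mu)\le C\sqrt B$.

**(F5)** Let $\mathsf T$ be the optimal transport map between densities $\rho_0,\rho_1$ with finite second moments. For $0<s<1$, the map $\mathsf T_s=(1-s)\,\mathrm{id}+s\mathsf T$ pushes $\rho_0$ to a density $\rho_s$, and $\rho_s(\mathsf T_sz)\le\rho_0(z)^{1-s}\rho_1(\mathsf Tz)^s$ for $\rho_0$-almost every $z$ [18].

### 2.2 Graph theory

There are $N$ agents. At time $k$, agent $i$ gives a deterministic weight $w_{ij}(k)\ge0$ to agent $j$. The positive entries of $W(k)=[w_{ij}(k)]$ define the communication graph.

**Assumption 1.** Each $W(k)$ is doubly stochastic. Its diagonal entries and all its nonzero entries are at least $w_0>0$.

**Assumption 2.** For some integer $\kappa$, the union of any $\kappa$ consecutive graphs is strongly connected.

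We write $C_{\mathcal G}$ for constants depending only on $K,N,w_0,\kappa$.

**Lemma 1** ([3, 4]). Under Assumptions 1–2, there is $\beta_{\mathcal G}<1$, depending only on $N,w_0,\kappa$, such that every entry of $W(k)\cdots W(s)$ is within $C_{\mathcal G}\beta_{\mathcal G}^{k-s}$ of $1/N$ for $k\ge s$.

## 3 Problem formulation and algorithm

### 3.1 Problem formulation

At time $k$, agent $i$ observes $(\bar A_k^i,y_k^i)$, where

$$y_k^i=(A_k^i)^{\rm T}\xi^*+b_k^i,\qquad \bar A_k^{ij}=A_k^{ij}\,\mathbb I(|A_k^{ij}|\ge\theta^{ij}).$$

The lost part of the regressor is $D_k^i=A_k^i-\bar A_k^i$. We omit indices when no confusion can arise.

**Assumption 3.** We have $M\ge2$ and $0\le\theta^{ij}\le\theta$. The data are independent across agents and i.i.d. in time. The law of $A^i$ belongs to $\mathcal L_M(K)$. The noise is independent of the regressors, with mean zero and variance at most $\sigma^2$.

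The regressor laws are unknown, may differ between agents, and need not have diagonal covariance. Remark 3 shows that log-concavity cannot simply be dropped.

Define the plain and centered least-squares targets by

$$\xi^o=\Big(\sum_i\mathbb E\bar A^i(\bar A^i)^{\rm T}\Big)^{-1}\sum_i\mathbb E\bar A^iy^i,\qquad \xi^c=\Big(\sum_i\operatorname{Cov}\bar A^i\Big)^{-1}\sum_i\operatorname{Cov}(\bar A^i,y^i).$$

The first is the target of [2]. The two agree when the regressor laws are symmetric.

### 3.2 Distributed adaptive gradient algorithm

*Plain DAGA* takes the inputs $(Z_k^i,Y_k^i)=(\bar A_k^i,y_k^i)$. *Centered DAGA* takes instead

$$(Z_k^i,Y_k^i)=2^{-1/2}\big(\bar A_{2k}^i-\bar A_{2k-1}^i,\ y_{2k}^i-y_{2k-1}^i\big).$$

Let $X=\{\xi:\|\xi\|\le\varrho\}$ and $\xi_1^i\in X$. Both versions run the iteration of [2], with the gains $\rho_k=1/k$ and $\iota_k=4K/k$.

**Algorithm 1** (DAGA)

1. $R_k^i=(1-\rho_k)R_{k-1}^i+\rho_kZ_k^i(Z_k^i)^{\rm T}$.
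2. $r_k^i=(1-\rho_k)r_{k-1}^i+\rho_kY_k^iZ_k^i$.
3. $d_k^i=R_k^i\xi_k^i-r_k^i$.
4. $\xi_{k+1}^i=P_X\big(\sum_jw_{ij}(k)\xi_k^j-\iota_kd_k^i\big)$.

## 4 Main results

The longer proofs are in the appendices.

### 4.1 Bias analysis

We begin with two auxiliary estimates. Let $p(t,z)$ be the density of $\mu\in\mathcal L_M(K)$, where $t$ is any one coordinate and $z$ collects the others. Put

$$q_g(t)=\int g(t,z)p(t,z)\,dz,\qquad I_0=[-t_0,t_0].$$

The next lemma is proved in Appendix A.

**Lemma 2.** If $g$ is $C^1$ with bounded gradient, then $q_g$ is Lipschitz on $I_0$. For almost every $t\in I_0$,

$$q_g'(t)^2\le C\int\big(g^2+\|\nabla g\|^2\big)(t,z)\,p(t,z)\,dz.\tag{2}$$

Moreover, $|q_g'|\le C$ almost everywhere on $I_0$ if $g=1$, or if $g(x)=v^{\rm T}x$ with $\|v\|=1$.

Lemma 2 allows the derivative in (F3) to be moved off a discontinuous function. This gives the following bound, proved in Appendix B.

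**Lemma 3.** If $A$ has law in $\mathcal L_M(K)$ and $f_1,\dots,f_M\in L^2(\mathbf R)$ vanish outside $I_0$, then

$$\operatorname{Var}\sum_jf_j(A_j)\le C\sum_j\int f_j(t)^2\,dt.$$

We now apply these estimates to the lost part of the regressor.

**Lemma 4.** Under Assumption 3 with $\theta\le\theta_0$, each agent satisfies

$$\|\operatorname{Cov}D\|\le C\theta^3,\qquad\|\operatorname{Cov}(A,D)\|\le C\delta(M),\qquad\|\mathbb ED\|^2\le CM\theta^6,$$

and $(2K)^{-1}I\preceq\operatorname{Cov}\bar A\preceq2KI$.

*Proof.* Write $\theta_j$ for the thresholds of the agent. Lemma 3 with $f_j(t)=v_jt\,\mathbb I(|t|<\theta_j)$ gives $\operatorname{Var}(v^{\rm T}D)\le C\theta^3\|v\|^2$. By Cauchy–Schwarz, $\|\operatorname{Cov}(A,D)\|\le C\theta^{3/2}$.

Next, integration by parts in the $j$th coordinate gives

$$\mathbb E[g(A)D_j]=\int_{-\theta_j}^{\theta_j}t\,q_g(t)\,dt=\frac12\int_{-\theta_j}^{\theta_j}(\theta_j^2-t^2)\,q_g'(t)\,dt.$$

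Taking $g=1$ and then $g$ linear in Lemma 2 yields $|\mathbb ED_j|\le C\theta^3$ and $\|\mathbb E[AD_j]\|\le C\theta^3$. Summing squares over $j$ gives $\|\mathbb ED\|^2\le CM\theta^6$ and $\|\operatorname{Cov}(A,D)\|\le C\sqrt M\theta^3$.

Finally, $\|\operatorname{Cov}\bar A-\operatorname{Cov}A\|\le C\theta^{3/2}$, which proves the last claim for small $\theta_0$. ∎

**Theorem 1.** Under Assumption 3 with $\theta\le\theta_0$,

$$\|\xi^c-\xi^*\|\le C\,\delta(M)\,\|\xi^*\|,\tag{3}$$

$$\|\xi^o-\xi^*\|\le C\big(\delta(M)+\min\{1,M\theta^6\}\big)\|\xi^*\|.\tag{4}$$

For every $M\ge2$ and $\theta\le\theta_0$, each bound is attained up to a constant factor by some isotropic log-concave law and some unit vector $\xi^*$, with all thresholds equal to $\theta$.

*Proof.* Let $G$, $B$ and $E$ be the averages over the agents of $\operatorname{Cov}\bar A^i$, $\operatorname{Cov}(\bar A^i,D^i)$ and $(\mathbb ED^i)(\mathbb ED^i)^{\rm T}$, respectively. Since $y=\bar A^{\rm T}\xi^*+D^{\rm T}\xi^*+b$ and $\mathbb E\bar A=-\mathbb ED$,

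$$\xi^c-\xi^*=G^{-1}B\xi^*,\qquad\xi^o-\xi^*=(G+E)^{-1}(B-E)\xi^*.\tag{5}$$

By Lemma 4, the norms of $G$, $G^{-1}$ and $(G+E)^{-1}$ are at most $C$. Also $\|B\|\le C\delta(M)$ and $\|E\|\le CM\theta^6$. This proves (3).

The matrix $(G+E)^{-1}E$ has norm at most $CM\theta^6$. It also equals $I-(G+E)^{-1}G$, so its norm is at most $C$. This proves (4).

Sharpness follows from Examples 1 and 2 in Section 5. ∎

**Remark 1.** For independent symmetric coordinates, $B=E=0$, and (5) recovers the identity $\xi^o=\xi^*$ of [2]. For Gaussian regressors with covariance $\Sigma$, we have $\operatorname{Cov}(A,D)=\Sigma\operatorname{diag}(\mathbb ED_j^2/\Sigma_{jj})$, so the relative bias is $O(\theta^3)$ in every dimension.

### 4.2 Convergence analysis

The algorithm reaches these targets at a rate polynomial in the dimension. The proof is in Appendix C.

**Theorem 2.** Let Assumptions 1–3 hold with $\theta\le\theta_0$. Put $\xi^\infty=\xi^o$ for plain DAGA and $\xi^\infty=\xi^c$ for centered DAGA. If $\xi^*,\xi^\infty\in X$, then $\xi_k^i\to\xi^\infty$ almost surely for every $i$, and

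$$\mathbb E\|\xi_k^i-\xi^\infty\|^2\le C_{\mathcal G}\,\frac{M^2(\varrho^2+\sigma^2)}{k}.$$

By Theorem 1, the condition on $X$ holds when $\varrho\ge C\|\xi^*\|$. For centered DAGA, $\varrho\ge2\|\xi^*\|$ suffices after decreasing $\theta_0$.

### 4.3 Minimax analysis

We next ask whether another estimator could remove the bias (3). The key is the following coupling, constructed in Appendix D. Its constants, and those of Theorem 3, are universal.

**Lemma 5.** Let $\theta\le\theta_0$ and $C\le L\le cM\theta$. There are unit vectors $\xi_\pm\in\mathbf R^M$ and jointly defined random vectors $A_\pm$, each symmetric, isotropic and log-concave, such that:

(a) for every $j$, either $A_{+,j}=A_{-,j}$, or both have modulus less than $\theta$;

(b) $\mathbb P(A_+^{\rm T}\xi_+\ne A_-^{\rm T}\xi_-)\le Ce^{-cL}$;

(c) $\|\xi_+-\xi_-\|\ge c\,\delta(M/L)$.

**Theorem 3.** Let $\theta\le\theta_0$ and $2\le T\le e^{cM\theta}$, and let all thresholds be at least $\theta$. Fix any noise law, possibly zero. For every estimator $\hat\xi$ based on $T$ pooled observations, there are a symmetric isotropic log-concave regressor law, common to all agents, and a unit vector $\xi^*$ such that

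$$\mathbb P\left(\|\hat\xi-\xi^*\|\ge c\min\Big\{\theta^{3/2},\ \theta^3\sqrt{M/\log T}\Big\}\right)\ge\frac13.$$

*Proof.* Apply Lemma 5 with $L=C_1\log T$. Choose $C_1$ so large that $L$ exceeds the required lower limit and the probability in (b) is at most $1/(3T)$ for all $T\ge2$. The upper limit on $L$ holds if the constant in $T\le e^{cM\theta}$ is small enough.

Draw $T$ independent copies of $(A_+,A_-)$, and use the same noise in the two models. By (a), the imputed regressors always agree. By (b), all the responses agree with probability at least $2/3$.

On that event the estimator returns the same vector in both models. This vector is at distance at least $\|\xi_+-\xi_-\|/2$ from one of $\xi_\pm$. The two error probabilities therefore sum to at least $2/3$, and (c) completes the proof. ∎

Define the *risk* of an estimator as the supremum of $(\mathbb E\|\hat\xi-\xi^*\|^2)^{1/2}$ over all models satisfying Assumption 3 with $\theta^{ij}=\theta$, $\|\xi^*\|\le1$ and $\sigma\le1$.

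**Corollary 1.** Let Assumptions 1–2 hold and $\theta\le\theta_0$. Run centered DAGA with $\varrho=2$ for $k$ steps, and put $T=2Nk$.

(a) If $T\ge C_{\mathcal G}M^2/\delta(M)^2$, every agent has risk at most $C\delta(M)$.

(b) If also $T\le e^{cM\theta}$, this is within a factor $C\sqrt{\log T}$ of the minimax risk for $T$ pooled observations.

(c) If $C_{\mathcal G}M^2\theta^{-3}\le T\le e^{M\theta^3}$, the minimax risk has exact order $\theta^{3/2}$, and every agent attains this order.

*Proof.* Theorems 1 and 2 give (a). Theorem 3 and the inequality $\delta(M/\log T)\ge c\,\delta(M)/\sqrt{\log T}$ give (b).

In (c), we may assume $T\ge3$. Then $1\le\log T\le M\theta^3\le cM\theta$, so $\delta(M/\log T)=\delta(M)=\theta^{3/2}$. ∎

The range in (c) is nonempty for every fixed small $\theta$ and all large $M$.

**Remark 2.** Theorem 3 does not come from a failure of identifiability. The laws in Lemma 5 have positive densities, so complete rows occur with positive probability. For either fixed law, least squares on the complete rows is consistent. The obstruction is the number of observations required.

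## 5 Examples

In this section all agents have the same regressor law and the same threshold $\theta\le\theta_0$. Fix smooth odd functions $\phi_1,\phi_2$, nonnegative on $(0,\infty)$ and not identically zero. Let $\phi_1$ be supported in $\{|t|<1\}$ and $\phi_2$ in $\{1<|t|<2\}$.

**Example 1** (dependence). Put $n=M-1$. Let $A_1,\dots,A_n$ be i.i.d. with density proportional to $e^{-V}$, where $V(x)=a\sqrt{\theta^2+x^2}$. Their variance tends to $2/a^2$ as $\theta\to0$, so some $a\in[1,2]$ gives variance one. On $[-2\theta,2\theta]$, the density lies between $c$ and $C$, and $V''\ge1/(12\theta)$.

Set $h(x)=\theta[\phi_1(x/\theta)-\alpha\phi_2(x/\theta)]$, where $\alpha\in[c,C]$ is chosen so that $\mathbb E[A_1h(A_1)]=0$. Then

$$|h''|\le C/\theta,\qquad\mathbb Eh(A_1)^2\le C\theta^3,\qquad\mathbb E[h(A_1)D_1]\ge c\theta^3.$$

Define the last coordinate by

$$A_M=\varepsilon\sum_{l\le n}h(A_l)+\zeta,\qquad\varepsilon=c_1\min\{1,(n\theta^3)^{-1/2}\}.$$

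Here $\zeta$ is an independent Laplace variable, with density proportional to $e^{-b|t|}$, scaled so that $\operatorname{Var}A_M=1$. For small $c_1$ we have $\operatorname{Var}\zeta\in[1/2,1]$, and hence $b\le2$.

The vector $A$ is symmetric and isotropic. Up to a constant, its negative log-density is

$$\max_\pm\Big\{\sum_{l\le n}(V\mp b\varepsilon h)(x_l)\pm bx_M\Big\}.$$

Both functions in this maximum are convex for small $c_1$, so $A$ is log-concave.

Take $\xi^*=n^{-1/2}(1,\dots,1,0)$ and $S=D^{\rm T}\xi^*$. The Laplace density is Lipschitz, so $|\mathbb E[D_M\mid A_1,\dots,A_n]|\le C\theta^3$. Also $\mathbb E|S|\le C\theta^{3/2}$. Therefore

$$(B\xi^*)_M=\mathbb E[A_MS]-\mathbb E[D_MS]\ge c\,\varepsilon\sqrt n\,\theta^3-C\theta^{9/2}\ge c\,\delta(M).$$

Since $\|G\|\le2$, equation (5) gives $\|\xi^o-\xi^*\|=\|\xi^c-\xi^*\|\ge c\,\delta(M)$.

**Example 2** (skewness). Let the coordinates be i.i.d. with density $e^{-1-x}$ on $[-1,\infty)$. Put $e_0=\mathbb ED_1$ and $g_0=\operatorname{Var}\bar A_1\le1$. Then

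$$|e_0|=\frac2e\int_0^\theta x\sinh x\,dx\ge\frac{2\theta^3}{3e}.$$

Here $G=g_0I$, $B=e_0^2I$ and $E=e_0^2\mathbf 1\mathbf 1^{\rm T}$. For $\xi^*=M^{-1/2}\mathbf 1$, equation (5) gives

$$\|\xi^o-\xi^*\|=\frac{(M-1)e_0^2}{g_0+Me_0^2}\ge c\min\{1,M\theta^6\}.$$

Thus plain DAGA can have bias of order one even with independent coordinates. Examples 1 and 2 complete the proof of Theorem 1.

**Remark 3.** Without log-concavity, (3) fails. Let $s$ be a uniform random sign, and let $\varphi$ be the standard normal density. Given $s$, let the coordinates be i.i.d. with density $\varphi(x)+cs(\phi_1-\alpha\phi_2)(x/\theta)$, where now $\int t(\phi_1-\alpha\phi_2)(t)\,dt=0$.

This law is symmetric, with identity covariance and Gaussian marginals. We have $\mathbb E[D_j\mid s]=se_1$ with $e_1\asymp\theta^2$. For $\xi^*=M^{-1/2}\mathbf 1$, the bias equals $(M-1)e_1^2/(\mathbb E\bar A_1^2+(M-1)e_1^2)$, which tends to $1$ as $M\to\infty$.

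## 6 Conclusion

For well-conditioned log-concave regressors and a small dead zone, we determined the order of the worst-case bias of zero imputation in every dimension $M\ge2$. Centering makes the bias at most of order $\theta^{3/2}$. No estimator improves on this order in the worst case with at most $e^{M\theta^3}$ observations.

Outside the range of Corollary 1(c), we have not determined the exact minimax order. A factor of at most $C\sqrt{\log T}$ remains in Corollary 1(b), and we give no lower bound for $T>e^{cM\theta}$. The opposite mechanism mentioned in [2], in which large entries are lost, is not covered.

## Appendix A Proof of Lemma 2

Take $t$ to be the first coordinate. Let $\mu_t$ be the law on $\mathbf R^M$ of $A$ given $A_1=t$. Fix $t\in I_0$ and $t'\in\{-2t_0,2t_0\}$.

Couple $U\sim\mu_t$ and $U'\sim\mu_{t'}$ by the optimal map in the variable $z$. Put $U_s=(1-s)U+sU'$ and $t_s=(1-s)t+st'$. By (F5) and the log-concavity of $p$, the $z$-component of $U_s$ has density at most $p(t_s,\cdot)/[p_1(t)^{1-s}p_1(t')^s]$. Hence, for $g\ge0$,

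$$q_g(t_s)\ge p_1(t)^{1-s}p_1(t')^s\,\mathbb Eg(U_s),\tag{A1}$$

with equality at $s=0$.

We first bound $d=\mathcal W(\mu_t,\mu_{t'})$, which is finite. Let $\nu$ and $\nu'$ be the laws of $U_s$ when $s$ is independent and uniform on $[0,1/4]$ and on $[3/4,1]$, respectively. Integrating (A1) in $s$, and using (F1) and $|t'-t|\ge t_0$, gives $\nu,\nu'\le C\mu$. By (F4),

$$d\le\mathcal W(\mu_t,\nu)+\mathcal W(\nu,\mu)+\mathcal W(\mu,\nu')+\mathcal W(\nu',\mu_{t'})\le d/2+C.$$

Thus $d\le C$, and also $\mathcal W(\mu_t,\mu)\le C$. In particular, uniformly in $t\in I_0$,

$$\int(v^{\rm T}x)^2\,d\mu_t\le C\|v\|^2,\tag{A2}$$

and $q_g$ is bounded on $I_0$ for every Lipschitz $g$.

Now let $g\ge0$ be $C^1$ with bounded gradient. By (A1), $q_g(t_s)\ge q_g(t)-C_gs$, with $C_g$ independent of $t$. Both choices of $t'$ are allowed, so $q_g$ is Lipschitz on $I_0$. At an interior point of differentiability, differentiating (A1) at $s=0$ gives

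$$(t'-t)\,q_g'(t)\ge q_g(t)\log\frac{p_1(t')}{p_1(t)}+p_1(t)\,\mathbb E\langle\nabla g(U),U'-U\rangle.$$

The two choices of $t'$ bound $q_g'(t)$ from both sides. Since $d\le C$,

$$|q_g'(t)|\le C\int g\,d\mu_t+C\Big(\int\|\nabla g\|^2d\mu_t\Big)^{1/2}.$$

This proves (2) for $g\ge0$.

For signed $g$, write $g=g_+-g_-$ with $g_\pm=(\sqrt{g^2+\varepsilon^2}\pm g)/2$. These functions satisfy $0\le g_\pm\le|g|+\varepsilon$ and $\|\nabla g_\pm\|\le\|\nabla g\|$. Apply the estimate to each, and let $\varepsilon\to0$ along a sequence. The last assertion of the lemma follows from (2) and (A2). ∎

## Appendix B Proof of Lemma 3

The marginal densities are bounded, so we may assume by approximation that each $f_j$ is smooth and supported in the interior of $I_0$. For $g$ as in Lemma 2, integration by parts in the $j$th coordinate and (2) give

$$|\mathbb E[f_j'(A_j)g(A)]|=\Big|\int f_jq_g'\Big|\le C\|f_j\|_2\big(\mathbb Eg(A)^2+\mathbb E\|\nabla g(A)\|^2\big)^{1/2}.$$

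By cutoff and mollification, the bound extends to all locally Lipschitz $g$ with $g,\nabla g\in L^2(\mu)$.

Taking $g=1$ shows that $a_j=\mathbb Ef_j'(A_j)$ satisfies $|a_j|\le C\|f_j\|_2$. Taking $g$ centered and using (F2) gives $\|f_j'(x_j)-a_j\|_{-1}\le C\|f_j\|_2$.

Now apply (F3) to $\sum_j(f_j(x_j)-a_jx_j)$. Its variance is at most $C\sum_j\|f_j\|_2^2$. The same bound holds for $\operatorname{Var}(a^{\rm T}A)\le K\|a\|^2$, and the lemma follows. ∎

## Appendix C Proof of Theorem 2

Put $R^i=\mathbb EZ^i(Z^i)^{\rm T}$ and $r^i=\mathbb EY^iZ^i$. In both versions, $\sum_i(R^i\xi^\infty-r^i)=0$, and Lemma 4 gives $R^i\succeq(2K)^{-1}I$.

Let $\Gamma^2=M^2(\varrho^2+\sigma^2)$ and $\epsilon_k^i=d_k^i-(R^i\xi_k^i-r^i)$. The filters are sample means. By (F1), $\mathbb E\|Z\|^4\le CM^2$ and $\mathbb E\|YZ\|^2\le CM(\varrho^2+\sigma^2)$. Since $\|\xi_k^i\|\le\varrho$, it follows that

$$\mathbb E\|\epsilon_k^i\|^2\le C\Gamma^2/k,\qquad\mathbb E\|d_k^i\|^2\le C\Gamma^2,\qquad\|R^i\xi^\infty-r^i\|\le C\Gamma.$$

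Write $v_k^i=\sum_jw_{ij}(k)\xi_k^j$, $\bar\xi_k=N^{-1}\sum_i\xi_k^i$ and $\Delta_k=\max_i\|\xi_k^i-\bar\xi_k\|$. Since $v_k^i\in X$, we have $\|\xi_{k+1}^i-v_k^i\|\le\iota_k\|d_k^i\|$. Unrolling the recursion and applying Lemma 1 yields

$$(\mathbb E\Delta_k^2)^{1/2}\le C_{\mathcal G}\Big(\beta_{\mathcal G}^k\varrho+\Gamma\sum_{s<k}\beta_{\mathcal G}^{k-s}/s\Big)\le C_{\mathcal G}\Gamma/k.$$

Let $e_k=\sum_i\|\xi_k^i-\xi^\infty\|^2$. The projection is nonexpansive and $W(k)$ is doubly stochastic, so

$$e_{k+1}\le e_k-2\iota_k\sum_i\langle d_k^i,v_k^i-\xi^\infty\rangle+\iota_k^2\sum_i\|d_k^i\|^2.$$

Decompose $d_k^i=R^i(\xi_k^i-\xi^\infty)+(R^i\xi^\infty-r^i)+\epsilon_k^i$. The middle terms sum to zero over $i$, and $\|v_k^i-\xi_k^i\|\le2\Delta_k$. Young's inequality then gives

$$\sum_i\langle d_k^i,v_k^i-\xi^\infty\rangle\ge\frac{e_k}{4K}-\sum_i\Big[K\|\epsilon_k^i\|^2+(2\|d_k^i\|+C\Gamma)\Delta_k\Big].$$

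Consequently,

$$e_{k+1}\le(1-2/k)e_k+\zeta_k,\qquad\zeta_k\ge0,\qquad\mathbb E\zeta_k\le C_{\mathcal G}\Gamma^2/k^2.$$

Induction from $e_1,e_2\le4N\varrho^2$ gives $\mathbb Ee_k\le C_{\mathcal G}\Gamma^2/k$. Moreover, $\sum_k\zeta_k<\infty$ almost surely, so the same recursion gives $e_k\to0$ almost surely. ∎

## Appendix D Proof of Lemma 5

Notation in this appendix is local, and all constants are universal. We split the coordinates into two blocks of size $n=\lfloor M/2\rfloor$. If $M$ is odd, we append a common independent standard normal coordinate with regression coefficient zero.

Let $v_0$ be the variance of the density proportional to $e^{-x^2/2-|x|}$. Set

$$\vartheta=\theta\sqrt{v_0/2},\quad m=n\vartheta,\quad R=\sqrt L,\quad\lambda=\min\{1,c_0\vartheta\sqrt m/R\},\quad\omega^2=\lambda R^2.$$

We choose a small constant $c_0$ in Step 1 and then a small constant $\epsilon$ in Steps 2–3. The constants in the hypotheses are chosen last, so that $\vartheta$ is small, $m$ is large and $1\le R\le c_0\sqrt m$. Then

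$$\lambda R\le c_0\vartheta\sqrt m,\qquad\omega^2\le\vartheta m.\tag{D1}$$

**Step 1. A reference law.** Let $\pi$ have density proportional to $e^{-\psi}$, where

$$\psi(t)=\vartheta^2t^2/2+\vartheta\sqrt{1+t^2}.$$

This density lies between $c\vartheta$ and $C\vartheta$ on $[-2,2]$. Also $\psi''\ge\vartheta^2+(\vartheta/12)\,\mathbb I_{[-2,2]}$.

Fix smooth even functions $\chi,\tilde\chi$ with values in $[0,1]$. Let $\chi\not\equiv0$ be supported in $(-1,1)$. Let $\tilde\chi$ equal $1$ on $[-1,1]$ and be supported in $(-2,2)$. Put $h=\psi'\chi-\chi'$, which is odd.

For $u=(u_{al})\in\mathbf R^{2n}$, with block index $a\in\{1,2\}$ and $1\le l\le n$, define

$$H_a=\frac1{\sqrt m}\sum_lh(u_{al}),\quad S_a=\frac{\vartheta}{\sqrt n}\sum_lu_{al},\quad F_a=\frac1m\sum_l\chi(u_{al}),\quad G_a=\frac1m\sum_l\tilde\chi(u_{al}).$$

The means $\bar F,\bar G$ of $F_a,G_a$ under $\pi^{\otimes n}$ lie in $[c,C]$. Set

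$$\Theta=\big(H_a/R,\ S_a/R,\ F_a/\bar F-1,\ G_a/\bar G-1\big)_{a=1,2}\in\mathbf R^8,\qquad\Omega=\{\|\Theta\|\le1/2\}.$$

On $\Omega$, at most $Cm$ coordinates lie in $[-1,1]$. Since $\tilde\chi'^2\le C\tilde\chi$, we also have $\sum_l\tilde\chi'(u_{al})^2\le Cm$ there.

Fix a smooth even convex Lipschitz function $\Lambda_0$ with $0\le\Lambda_0(t)\le t^2$ and $\Lambda_0(t)=t^2$ on $[-2,2]$. Put $\Lambda(t)=\omega^2\Lambda_0(t/R)$. For a parameter $|\beta|\le1/4$, define

$$V_0(u)=\sum_{a,l}\psi(u_{al})+\sum_a\big[\Lambda(H_a)+\beta S_a^2\big].$$

Primes on functions of $u$ denote derivatives along a line through $u$ with direction $v$. Let $v_J$ be the restriction of $v$ to the coordinates with $|u_{al}|\le2$. We have

$$|H_a''|\le Cm^{-1/2}\|v_J\|^2,\qquad|\Lambda'|\le C\lambda R,\qquad\sum_a(S_a')^2\le\vartheta^2\|v\|^2.$$

By (D1), choosing $c_0$ small gives, at every point,

$$V_0''\ge\frac{\vartheta^2}2\|v\|^2+\frac\vartheta{24}\|v_J\|^2+\sum_a\Lambda''(H_a)(H_a')^2.$$

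Thus $V_0$ is strongly convex. On $\Omega$ we have $\Lambda''(H_a)=2\lambda$, so

$$V_0''\ge Q(v)/24,\qquad Q(v)=\vartheta^2\|v\|^2+\vartheta\|v_J\|^2+\lambda\sum_a(H_a')^2.\tag{D2}$$

**Step 2. A map that moves only hidden coordinates.** Fix a smooth radial function $\eta:\mathbf R^8\to[0,1]$ that equals $1$ on the ball of radius $1/4$ and vanishes outside the ball of radius $1/2$. Define

$$\Phi_\epsilon(u)_{al}=u_{al}+\tau_a\chi(u_{al}),\qquad\tau_1=\frac{\epsilon\lambda}{\sqrt m}\,\eta(\Theta)\frac{S_2}{F_1},\qquad\tau_2=-\frac{\epsilon\lambda}{\sqrt m}\,\eta(\Theta)\frac{S_1}{F_2},$$

with $\tau_a=0$ outside $\Omega$. Steps 2 and 3 apply to either sign of $\epsilon$.

We can write $\tau_a=\epsilon\lambda Rm^{-1/2}\sigma_a(\Theta)$, where $\sigma_a$ is smooth and its derivatives up to order three are bounded by $C$. On $\Omega$ we have $\|\nabla\Theta\|\le C/R$. Hence $|\tau_a|\le C|\epsilon|$ and $\|\nabla\tau_a\|\le C|\epsilon|m^{-1/2}$. The vector $(\chi(u_{al}))_l$ has norm at most $C\sqrt m$ on $\Omega$. Therefore $\|\nabla\Phi_\epsilon-I\|\le C|\epsilon|$ everywhere, and $\Phi_\epsilon$ is a global diffeomorphism for small $|\epsilon|$.

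For small $\tau$, the map $t\mapsto t+\tau\chi(t)$ is increasing and fixes every point outside $(-1,1)$. So $\Phi_\epsilon$ fixes each coordinate of modulus at least $1$, and keeps the others inside $(-1,1)$.

Call $\phi(t,\tau)$ *admissible* if it vanishes for $|t|\ge1$ and, for small $\tau$, it and its derivatives up to order two are bounded by $C$. Write $\langle\phi\rangle_a=m^{-1}\sum_l\phi(u_{al},\tau_a)$. Taylor's formula with integral remainder gives admissible $\phi_1,\phi_2$ such that

$$H_a\circ\Phi_\epsilon=H_a+\epsilon\lambda R\sigma_a\langle\phi_1\rangle_a,\qquad F_a\circ\Phi_\epsilon=F_a+\tau_a\langle\phi_2\rangle_a,\qquad G_a\circ\Phi_\epsilon=G_a.\tag{D3}$$

Direct substitution gives, with $\gamma=\epsilon\lambda\vartheta^{3/2}$,

$$S_1\circ\Phi_\epsilon=S_1+\gamma\,\eta(\Theta)S_2,\qquad S_2\circ\Phi_\epsilon=S_2-\gamma\,\eta(\Theta)S_1.\tag{D4}$$

In particular, for small $|\epsilon|$,

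$$\|\Theta\circ\Phi_\epsilon-\Theta\|\le1/8\quad\text{everywhere}.\tag{D5}$$

**Step 3. Log-concavity is preserved.** We show that

$$V_\epsilon=V_0\circ\Phi_\epsilon-\log\det\nabla\Phi_\epsilon$$

is convex. It equals $V_0$ on the open complement of $\Omega$. So fix $u\in\Omega$ and a direction $v$ with $Q(v)=1$.

Call a function $f$ *slow* if, at this point and in this direction,

$$|f|\le C,\qquad|f'|\le C/\omega,\qquad|f''|\le C/\omega^2.$$

Sums and products of slow functions are slow. So are their compositions with functions whose derivatives up to order two are bounded on the relevant range.

The condition $Q(v)=1$ gives $\|v_J\|^2\le1/\vartheta$ and the following estimates:

$$|H_a'|\le\lambda^{-1/2},\qquad|H_a''|\le\frac C{\vartheta\sqrt m},\qquad|S_a'|\le1,\qquad S_a''=0,$$

$$|F_a'|+|G_a'|\le\frac C{\sqrt{\vartheta m}},\qquad|F_a''|+|G_a''|\le\frac C{\vartheta m}.$$

By (D1), all components of $\Theta$ are slow. Hence $\sigma_a(\Theta)$, $\nabla\sigma_a(\Theta)$ and $\tau_a$ are slow.

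Every admissible average is also slow. It has at most $Cm$ nonzero terms, so Cauchy–Schwarz gives

$$|\langle\phi\rangle_a'|\le C\Big(\frac1{\sqrt{\vartheta m}}+|\tau_a'|\Big),\qquad|\langle\phi\rangle_a''|\le C\Big(\frac1{\vartheta m}+|\tau_a'|^2+|\tau_a''|\Big).$$

The Jacobian $\nabla\Phi_\epsilon$ is a diagonal matrix plus a matrix of rank at most two. Thus

$$\det\nabla\Phi_\epsilon=\det(I_2+\mathsf B)\prod_{a,l}\big(1+\tau_a\chi'(u_{al})\big),\qquad\mathsf B_{ab}=\sum_l\frac{\chi(u_{bl})\,\partial_{bl}\tau_a}{1+\tau_b\chi'(u_{bl})}.$$

We now split $V_\epsilon-V_0$ into four contributions. We show that each is $\epsilon\omega^2$ times a slow function.

(i) Consider the one-dimensional potentials together with the diagonal part of the Jacobian. By the definition of $h$, there is an admissible $\phi_3$ such that

$$\begin{aligned}&\sum_l\Big[\psi\big(u_{al}+\tau_a\chi(u_{al})\big)-\psi(u_{al})-\log\big(1+\tau_a\chi'(u_{al})\big)\Big]\\&\qquad=\tau_a\sqrt m\,H_a+\tau_a^2m\langle\phi_3\rangle_a=\epsilon\omega^2\Big[\sigma_a\frac{H_a}R+\epsilon\lambda\sigma_a^2\langle\phi_3\rangle_a\Big].\end{aligned}$$

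(ii) By (D5), both $H_a$ and $H_a\circ\Phi_\epsilon$ lie in the interior of the interval where $\Lambda(t)=\lambda t^2$. By (D3), the difference $\Lambda(H_a\circ\Phi_\epsilon)-\Lambda(H_a)$ is $\epsilon\lambda^2R^2$ times a slow function.

(iii) By (D4), the difference $(S_a\circ\Phi_\epsilon)^2-S_a^2$ is $\gamma R^2$ times a slow function.

(iv) The chain rule shows that $m\,\partial_{bl}\tau_a/(\epsilon\lambda)$ is a linear combination of

$$h'(u_{bl}),\qquad\vartheta^{3/2},\qquad\frac R{\sqrt m\,\bar F}\chi'(u_{bl}),\qquad\frac R{\sqrt m\,\bar G}\tilde\chi'(u_{bl}).$$

The coefficients are components of $\nabla\sigma_a(\Theta)$. Since $R\le\sqrt m$, each $\mathsf B_{ab}/(\epsilon\lambda)$ is a sum of four products of a slow function and an admissible average. Hence $\log\det(I_2+\mathsf B)$ is $\epsilon\lambda$ times a slow function. This has the required form because $\lambda\le\omega^2$.

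It follows that $|(V_\epsilon-V_0)''|\le C|\epsilon|$. By (D2), $V_\epsilon$ is convex when $|\epsilon|$ is a sufficiently small constant, uniformly in $|\beta|\le1/4$. Fix such an $\epsilon>0$.

Let $U$ have density proportional to $e^{-V_0}$, and put $U_\pm=\Phi_{\pm\epsilon}^{-1}(U)$. Then $U_\pm$ has the log-concave density proportional to $e^{-V_{\pm\epsilon}}$.

**Step 4. Exact isotropy.** Permutations within either block preserve $V_0$ and commute with $\Phi_{\pm\epsilon}$. So does the map $(u_1,u_2)\mapsto(u_2,-u_1)$, whose square is $-I$. Consequently $U_\pm$ is symmetric, all its coordinates have equal variance, and its two blocks are uncorrelated.

The reflection $(u_1,u_2)\mapsto(u_1,-u_2)$ preserves $V_0$ and conjugates $\Phi_\epsilon$ to $\Phi_{-\epsilon}$. Hence $U_+$ and $U_-$ have the same covariance.

Put $s^2=\mathbb E(\vartheta U_{+,11})^2$. The remaining off-diagonal covariances of $\vartheta U_+$ all equal

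$$\frac{\mathbb ES_1(U_+)^2-s^2}{n-1}.\tag{D6}$$

We choose $\beta$ to make this vanish. We claim that, as $\vartheta\to0$ and $m\to\infty$, uniformly in $R$ and $\beta$,

$$s^2\to v_0,\qquad\mathbb ES_1(U_+)^2-\frac{v_0}{1+2\beta v_0}\to0.\tag{D7}$$

By (D4) and the bound $\vartheta|U_{+,11}-U_{11}|\le2\vartheta$, it suffices to prove this with $U$ in place of $U_+$.

The first block of $U$ has density proportional to $e^{-\Lambda(H_1)-\beta S_1^2}$ with respect to $\pi^{\otimes n}$. Under this product law, the variables $\vartheta u_{1l}$ are centered and $1$-strongly log-concave, with variance tending to $v_0$. Therefore

$$\mathbb E_\pi e^{tS_1}\le e^{t^2/2},\qquad\mathbb E_\pi e^{S_1^2/3}\le\sqrt3.\tag{D8}$$

Also $\mathbb E_\pi H_1^2\le C$ and $\mathbb E_\pi H_1S_1=O(\vartheta^{3/2})$.

Take any sequence of parameters with $\vartheta\to0$ and $m\to\infty$. Pass to a subsequence along which $\beta$ and $\mathbb E_\pi H_1^2$ converge and $\Lambda$ converges locally uniformly. This is possible because the functions $\Lambda$ are convex and satisfy $0\le\Lambda(t)\le t^2$.

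By Lyapunov's central limit theorem, under the product law $(H_1,S_1)$ converges to a pair of independent centered Gaussians, the second of variance $v_0$. The average $n^{-1}\sum_l(\vartheta u_{1l})^2$ converges to $v_0$ and has bounded moments of every order. Since $|\beta|\le1/4$, (D8) gives the uniform integrability needed to include the weight $e^{-\Lambda(H_1)-\beta S_1^2}$. In the limit, the factor involving $H_1$ cancels by independence. This proves (D7).

For small $\vartheta$ and large $m$, the quantity (D6) is therefore positive at $\beta=-1/4$ and negative at $\beta=1/4$. It is continuous in $\beta$, so it vanishes at some intermediate value. Fix that value. We may also assume $s^2\ge v_0/2$.

The vectors $A_\pm=\vartheta U_\pm/s$ are now symmetric, isotropic and log-concave. Since $\vartheta/s\le\theta$, Step 2 gives property (a).

**Step 5. The responses agree.** Put

$$\xi_\pm=\frac{(\mathbf 1,\ \pm\gamma\mathbf 1)}{\sqrt{n(1+\gamma^2)}}.$$

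These are unit vectors, and

$$\|\xi_+-\xi_-\|\ge\gamma=\epsilon\min\big\{\vartheta^{3/2},\ c_0\vartheta^3\sqrt{n/L}\big\}\ge c\,\delta(M/L).$$

This is property (c).

If $\|\Theta(U)\|\le1/8$, then (D5) gives $\eta(\Theta(U_\pm))=1$. By (D4),

$$A_\pm^{\rm T}\xi_\pm=\frac{S_1(U_\pm)\pm\gamma S_2(U_\pm)}{s\sqrt{1+\gamma^2}}=\frac{S_1(U)}{s\sqrt{1+\gamma^2}},$$

so the two responses coincide.

It remains to bound the probability of the complementary event. Under $\pi^{\otimes2n}$, apply Bernstein's inequality to $H_a,F_a,G_a$, and apply (D8) to $S_a$. Since $R\le\sqrt m$, this gives

$$\pi^{\otimes2n}(\|\Theta\|>1/8)\le Ce^{-cR^2}.$$

By Jensen's inequality, the normalizing constant of the law of $U$ relative to $\pi^{\otimes2n}$ is at least $c$. Its relative density is therefore at most $Ce^{(S_1^2+S_2^2)/4}$, which has bounded $L^{4/3}$ norm by (D8). Hölder's inequality yields

$$\mathbb P(\|\Theta(U)\|>1/8)\le Ce^{-cR^2}=Ce^{-cL}.$$

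This proves (b) and completes the proof. ∎
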